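# Sample Average Approximation for Haar-Almost Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stochastic program with a fixed integrand and a fixed compact feasible set in $\mathbb R^n$. Its distribution has a positive continuous density with respect to a fixed measure on a compact subset of $\mathbb R^d$. Suppose that the integrand has Hölder smoothness $s$ in the decision and is Hölder continuous in the scenario.

If $s>n/2$, then outside a Haar null set of densities the solution computed from $N$ samples has optimality gap $O_P(1/N)$. The rescaled gap has a weighted chi-square limit, and the cost of the solution, as a function of the scenario, is asymptotically normal. The limits may be degenerate. No growth condition, rank condition or constraint qualification is needed. The same conclusions hold for convex Lipschitzian programs in every dimension.

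If $s\le n/2$, the gap is $O_P(N^{-1/2-s/n}\log^5N)$ outside a Haar null set, and there is an integrand for which no estimator attains a larger exponent almost everywhere. In particular, the best general exponent for Lipschitzian integrands in dimension $n\ge2$ is $1/2+1/n$.

## Section 1. Introduction

The objective of a stochastic program is a multiple integral, and in practice it is replaced by an average over $N$ sampled scenarios. For a Lipschitzian integrand on a compact set, the true cost of the resulting decision exceeds the optimal value by $O_P(N^{-1/2})$. Faster rates and limit distributions are known under assumptions on the expected cost near its unknown minimizer. Such assumptions can seldom be checked.

Birge and Qi [3] met a similar obstacle in subdifferential calculus. They used Christensen's extension of the Rademacher Theorem [7] to trade pointwise regularity assumptions for conclusions that hold outside a Haar null set. We ask whether the same trade is possible for the accuracy of the computed solution. The integrand and the constraints are left as they are, and only a Haar null set of distributions may be discarded. There are three difficulties.

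- 1.1. Some distributions must be discarded, even for a smooth convex problem in one variable. Let $f(x,w)=xw+e^{-1/x^2}$ for $|x|\le1/2$, with $w$ uniform on $[-1,1]$. If $\bar w$ is the sample mean, the sample solution satisfies $2|x|^{-3}e^{-1/x^2}=|\bar w|$ with probability tending to one. Its optimality gap is therefore of order $N^{-1/2}(\log N)^{-3/2}$.

- 1.2. The usual assumptions may fail for every distribution. If $f(x,w)=(w-x_1x_2)^2$ on $[-2,2]^2\times[-1,1]$, the minimizer is never unique and the Hessian there is always singular. The object to be estimated is thus the *cost profile* $f(x,\cdot)$ of an optimal decision. The set of all profiles lies in a function space and need not be a manifold.

- 1.3. Christensen's theorem gives only first-order information. Applied to the optimal value as a function of the density, it shows that the optimal profile is almost always unique. It has no general second-order counterpart: an equivalent norm on Hilbert space can be Fréchet differentiable only on a Haar null set [15]. Moreover, sampling error resembles white noise and is in general not a perturbation of the density.

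Limit laws for sample solutions under second-order or proto-differentiability assumptions were obtained by Shapiro [17] and by King and Rockafellar [11]. Recent results include those of Brunel [5] for convex losses and those of Davis, Drusvyatskiy and Jiang [9], whose assumptions hold for generic linear perturbations of semialgebraic problems. Rates between $N^{-1/2}$ and $N^{-1}$ follow from margin or Bernstein conditions on the distribution [2][14]. Watanabe [19] describes the nonstandard limits that occur in singular analytic models. We know of no earlier determination of the rate, or of the limit law, for a general fixed integrand and almost every distribution.

Section 2 gives the setting and the standard facts that we use. In Section 3 we prove a maximal inequality that does not depend on the dimension. It bounds the response of the optimal value to white noise, at all noise levels at once. The bound on its mean is related to the estimate of a smoothed Hessian by a Gaussian width in [1], and to the use of Ornstein-Uhlenbeck perturbations of Gaussian maxima in [6].

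In Section 4 we give conditions on a single density that imply a rate or a limit law. The localization to a star-shaped set follows Bartlett and Mendelson [2].

Section 5 shows that these conditions hold almost everywhere. For integrands of smoothness $s$ in $x\in\mathbb R^n$ that are Hölder continuous in $w$, we obtain the limit law when $s>n/2$ and the exponent $1/2+s/n$ when $s\le n/2$. We also obtain the limit law for convex Lipschitzian programs. The finite-dimensional part of the argument applies Alexandrov's theorem to a value function, as in [4].

In Section 6 we prove that, for $s\le n/2$, no estimator improves the exponent $1/2+s/n$ in general. In particular, the limit law can fail when $s<n/2$. Section 7 applies the results to recourse problems and to nonlinear regression.

## Section 2. Cost Profiles and Gaussian Widths

Let $Q$ be a closed cube in $\mathbb R^n$ and let $X$ be a nonempty compact subset of $Q$. Let $\mu$ be a probability measure with compact support $W\subset\mathbb R^d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. The integrand $f:Q\times W\to\mathbb R$ is continuous. We always assume the following for some $s>0$.

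(i) If $\ell$ is the largest integer less than $s$, the derivatives of $f(\cdot,w)$ up to order $\ell$ are bounded, and those of order $\ell$ are Hölder continuous with exponent $s-\ell$, uniformly in $w$.

Thus $s=1$ is the Lipschitzian case. We assume the next condition only where it is stated.

(ii) For some $\gamma>0$, $|f(x,w)-f(x,w')|\le C|w-w'|^\gamma$ for all $x,w,w'$.

The letter $C$ denotes finite constants which may change from line to line.

A strictly positive $\rho\in C(W)$ is called a *density*. It defines the probability $P=\rho\mu/\int\rho\,d\mu$ and the program
$$\min_{x\in X}F(x),\qquad F(x)=\int_Wf(x,w)\,P(dw).\tag{SP}$$
Let $w_1,w_2,\dots$ be independent with law $P$, and let $x_N$ be any measurable minimizer over $X$ of $F_N(x)=N^{-1}\sum_{i\le N}f(x,w_i)$. Put
$$\Gamma_N=F(x_N)-\min_XF,\qquad \varphi_N=f(x_N,\cdot),\qquad \mathbb G_N\psi=N^{-1/2}\sum_{i\le N}\big(\psi(w_i)-P\psi\big),$$
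where $P\psi=\int\psi\,dP$.

Let $Y$ be a separable Banach space continuously embedded in $C(W)$. The main case is $Y=C(W)$. A subset of $Y$ is *Haar null* if it lies in a Borel set $S$ for which some random element $\eta$ of $Y$ satisfies
$$\Pr\{\rho_0+\eta\in S\}=0\quad\text{for every }\rho_0\in Y.$$
In finite dimensions these are the Lebesgue null sets; see [7][10]. A property holds for *almost every density in $Y$* if the densities in $Y$ for which it fails form a Haar null set.

Let $K=\{f(x,\cdot):x\in X\}$ be the set of cost profiles. For any $\rho\in L^2(\mu)$, define
$$V(\rho)=\min_{\varphi\in K}\langle\rho,\varphi\rangle,\qquad D_\rho(\varphi)=\langle\rho,\varphi\rangle-V(\rho).$$
The function $V$ is concave and Lipschitzian. If $\rho$ is a density with integral one, then $\Gamma_N=D_\rho(\varphi_N)$.

Let $G$ be the isonormal Gaussian process on $L^2(\mu)$. The *Gaussian width* of a set $T$ is $\operatorname{gw}(T)=\mathbb E\sup_{\psi\in T}G(\psi)$. If $0,\psi\in T$, then $\|\psi\|\le\sqrt{2\pi}\operatorname{gw}(T)$. With $\mathcal N$ denoting covering numbers, put
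$$J(T)=\int_0^\infty\log\mathcal N(T,\|\cdot\|_\infty,u)\,du.$$
The letters $g_j,g'_j,g_{ki}$ denote independent standard normal variables. We use the following known facts.

2.1. (Alexandrov.) A finite concave function on $\mathbb R^m$ has a second-order Taylor expansion at almost every point [16, Theorem 13.51].

2.2. (Gaussian estimates [13].) The expected maximum modulus of $p$ centered normal variables of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log(2p)}$. Dudley's bound is
$$\operatorname{gw}(T)\le C\int_0^\infty\sqrt{\log\mathcal N(T,\|\cdot\|,u)}\,du.$$
For the partial sums $Z_k$ of independent symmetric vectors in a Banach space, Lévy's inequality gives $\mathbb E\max_{k\le l}\|Z_k\|\le2\,\mathbb E\|Z_l\|$.

2.3. (Comparison.) By Jensen's inequality, the expectation of a convex function of independent centered normal variables does not decrease when their variances increase. In particular, orthogonal projections do not increase Gaussian width.

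2.4. (Hopf's maximal inequality [12, Chapter 1].) Let $S$ be a positive linear contraction of $L^1$ of a probability space, with $S1=1$. For $u\in L^1$ and $L>0$,
$$\Pr\Big\{\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}S^iu>L\Big\}\le\frac{\mathbb Eu^+}{L}.$$

2.5. (Talagrand.) If $0\in T\subset C(W)$ and $dP/d\mu\le b$, then, with an absolute constant,
$$\mathbb E\sup_{\psi\in T}|\mathbb G_N\psi|\le C\big(\sqrt b\,\operatorname{gw}(T)+J(T)/\sqrt N\big).$$
Indeed, Bernstein's inequality and [18, Theorem 1.2.7] bound the left side by
$$C\big(\sqrt b\,\gamma_2(T,\|\cdot\|)+\gamma_1(T,\|\cdot\|_\infty)/\sqrt N\big).$$
Here $\gamma_1\le CJ(T)$, and $\gamma_2\le C\operatorname{gw}(T)$ by the majorizing measure theorem [18, Theorem 2.1.1].

By (i), the map $x\mapsto f(x,\cdot)$ is Hölder continuous into $C(W)$. Hence $K$ is compact in $C(W)$. Also, the subsets $T$ of $\{\tau(\varphi-\varphi'):\tau\in[0,1],\ \varphi,\varphi'\in K\}$ have a common polynomial bound on their covering numbers in $\|\cdot\|_\infty$. For these sets $J(T)\le C$, and $J(T)$ tends to zero with the uniform diameter of $T$.

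An *admissible basis* is a finite or infinite orthonormal sequence $(e_j)$ of continuous functions whose closed span $\mathcal H\subset L^2(\mu)$ contains $K$. Let $\mathcal H_m$ be the span of the $e_j$ with $j\le m$, let $\Pi_m$ be the orthogonal projection onto it, and let $\Pi_m^\perp=I-\Pi_m$. Both operators are bounded on $C(W)$. By 2.2, for bounded $(c_j)$ the series $\sum_j c_jg_j\langle\varphi,e_j\rangle$ converges uniformly on $K$, almost surely and in mean.

We measure the response of the program to white noise of variance $t$ by
$$R_m(\rho,t)=\mathbb E\max_{\varphi\in K}\big[\sqrt t\,G(\Pi_m^\perp\varphi)-D_\rho(\varphi)\big].$$
This quantity is nonnegative and continuous in $(\rho,t)$. By 2.3 it is nondecreasing in $t$ and nonincreasing in $m$. The function $R_0$ does not depend on the basis.

Given $\rho$, choose an optimal profile $\varphi^*$, that is, one with $D_\rho(\varphi^*)=0$. For $\delta\ge0$ put
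$$T_\delta=\{\tau(\varphi-\varphi^*):\ \varphi\in K,\ \tau\in[0,1],\ \tau D_\rho(\varphi)\le\delta\}.$$
For $\psi\in T_\delta$ we have
$$\sqrt t\,G(\Pi_m^\perp\psi)\le\delta+\max_{\varphi\in K}\big[\sqrt t\,G(\Pi_m^\perp(\varphi-\varphi^*))-D_\rho(\varphi)\big],$$
because this maximum is nonnegative. Taking expectations gives
$$\operatorname{gw}(\Pi_m^\perp T_\delta)\le\frac{\delta+R_m(\rho,t)}{\sqrt t}\qquad(t>0).\tag{1}$$

## Section 3. A Maximal Inequality for the Optimal Value

Fix an admissible basis and a summable sequence $\lambda_1\ge\lambda_2\ge\dots>0$. Consider the Gaussian perturbation
$$\eta=\sum_j\sqrt{\lambda_j}\,g_je_j.\tag{2}$$
For $t\ge0$ define
$$\kappa_m(t)=\sup_l\ \mathbb E\max_{\varphi\in K}\Big|\sum_{m<j\le l}\frac{g_j\langle\varphi,e_j\rangle}{\sqrt{\lambda_j+t}}\Big|.$$
By 2.3, $\kappa_m(t)\le\kappa_m(0)$. The latter may be infinite.

White noise is rougher than $\eta$, so adding it destroys the law of $\eta$. The proof below replaces it by a Markov process which preserves that law and imitates white noise in the coordinates with $\lambda_j>t$.

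**Theorem 3.1 (Maximal Inequality).** *For all $\rho_0\in L^2(\mu)$, $m\ge0$ and $t,L>0$,*
$$\mathbb E\,R_m(\rho_0+\eta,t)\le3t\,\kappa_m(t),\tag{3}$$
$$\Pr\Big\{\sup_{t>0}\frac{R_m(\rho_0+\eta,t)}{t}>L\Big\}\le\frac{15\,\kappa_m(0)}{L}.\tag{4}$$

**Proof:** By symmetry we may consider $\rho(g)=\rho_0-\sum_j\sqrt{\lambda_j}g_je_j$. Put $U(g)=-V(\rho(g))$, an integrable function of $g=(g_j)$. Let $g^t_j=g_j$ for $j\le m$, and let
$$g_j^t=e^{-t/\lambda_j}g_j+\sqrt{1-e^{-2t/\lambda_j}}\,g_j'\qquad(j>m).$$
Write $\mathbb E'$ for expectation over $g'$. The operators $S_tu(g)=\mathbb E'u(g^t)$ form a Markov semigroup which preserves the law of $g$.

Put $\sigma_j^2=\lambda_j(1-e^{-2t/\lambda_j})$ and
$$A_t(g)=\max_{\varphi\in K}\Big|\sum_{j>m}\sqrt{\lambda_j}\,(1-e^{-t/\lambda_j})\,g_j\langle\varphi,e_j\rangle\Big|.$$
Since $-\langle\rho(g),\varphi\rangle=U(g)-D_{\rho(g)}(\varphi)$, expansion of $U(g^t)$ gives
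$$S_tU-U+A_t\ \ge\ \mathbb E'\max_{\varphi\in K}\Big[\sum_{j>m}\sigma_jg'_j\langle\varphi,e_j\rangle-D_{\rho(g)}(\varphi)\Big]\ \ge\ 0.\tag{5}$$

The inequality $1-e^{-2a}\ge a/(1+a)$ for $a\ge0$ implies
$$t\le\sigma_j^2+\frac{t^2}{\lambda_j+t}.$$
Increase the $j$th variance in the definition of $R_m$ to this sum, and split the corresponding normal variable into two independent parts. By 2.3 and (5),
$$R_m(\rho(g),t)\le S_tU-U+A_t+t\,\kappa_m(t).\tag{6}$$
Now $\mathbb E(S_tU-U)=0$. Also
$$\sqrt\lambda\,(1-e^{-t/\lambda})\le\min\{\sqrt\lambda,\ t/\sqrt\lambda\}\le\frac{\sqrt2\,t}{\sqrt{\lambda+t}},$$
so $\mathbb EA_t\le\sqrt2\,t\,\kappa_m(t)$ by 2.3. This proves (3).

To prove (4), assume that $\kappa=\kappa_m(0)$ is finite and put
$$\Xi(g)=\sup_l\max_{\varphi\in K}\Big|\sum_{m<j\le l}\frac{g_j\langle\varphi,e_j\rangle}{\sqrt{\lambda_j}}\Big|.$$
Lévy's inequality gives $\mathbb E\Xi\le2\kappa$. The numbers $(1-e^{-t/\lambda_j})\lambda_j/t$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts therefore gives $A_t\le t\,\Xi$ for every $t$.

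Fix $\tau>0$ and let $u=(S_\tau U-U)/\tau$. By (5), $u\ge-\Xi$. Since $\mathbb Eu=0$, it follows that $\mathbb Eu^+=\mathbb Eu^-\le2\kappa$. Moreover,
$$\frac{S_{k\tau}U-U}{k\tau}=\frac1k\sum_{i=0}^{k-1}S_\tau^iu.$$
Apply 2.4 with $\tau=2^{-p}$ and let $p\to\infty$. The resulting events increase with $p$. Hence the supremum $M$ of $(S_tU-U)/t$ over the positive dyadic rationals satisfies $\Pr\{M>L\}\le2\kappa/L$.

By (6) and continuity in $t$,
$$\sup_{t>0}R_m(\rho(g),t)/t\le M+\Xi+\kappa.$$
The probabilities that the three terms exceed $L/3$ are at most $6\kappa/L$, $6\kappa/L$ and $3\kappa/L$. This proves (4). ■

## Section 4. Sampling from a Fixed Density

In this section $\rho$ is a fixed density, and constants may depend on it. Our hypotheses are unchanged when $\rho$ is multiplied by a positive number; note that $R_m(c\rho,t)=cR_m(\rho,t/c^2)$. We therefore assume that $\int\rho\,d\mu=1$, and we put $b=\max\rho$.

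Suppose that $\Gamma_N\ge\delta>0$. Then $\psi=\delta(\varphi_N-\varphi^*)/\Gamma_N$ belongs to $T_\delta$. Its mean is $\delta$ and its sample mean is nonpositive, so $|\mathbb G_N\psi|\ge\sqrt N\delta$. By 2.5,
$$\Pr\{\Gamma_N\ge\delta\}\le\frac C\delta\Big(\frac{\operatorname{gw}(T_\delta)}{\sqrt N}+\frac1N\Big).\tag{7}$$

**Proposition 4.1.** *Suppose that $R_0(\rho,t)=O(t^\beta\log^p(1/t))$ as $t\downarrow0$, where $1/2<\beta\le1$ and $p\ge0$. Then the optimal profile is unique, and*
$$\Gamma_N=O_P(N^{-\beta}\log^pN),\qquad\|\varphi_N-\varphi^*\|=O_P(N^{1/2-\beta}\log^pN).$$

**Proof:** Taking $\delta=0$ and $t\downarrow0$ in (1) gives $T_0=\{0\}$, which is uniqueness.

Put $r_N=N^{-\beta}\log^pN$ and fix $L\ge1$. For large $N$ we have $R_0(\rho,L/N)\le CLr_N$ and $1/N\le r_N$. Use (1) and (7) with $t=L/N$ and $\delta=Lr_N$. This gives
$$\limsup_N\Pr\{\Gamma_N\ge Lr_N\}\le C/\sqrt L.$$
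Finally, (1) with $t=1/N$ and $\delta=\Gamma_N$ gives $\|\varphi_N-\varphi^*\|\le\sqrt{2\pi N}\,(\Gamma_N+R_0(\rho,1/N))$. ■

We call $\rho$ *stable* if, for some admissible basis, the following hold.

(S1) For every $m$, the restriction of $V$ to $\rho+\mathcal H_m$ has a second-order Taylor expansion at $\rho$.

(S2) The numbers $\omega_m=\limsup_{\delta\downarrow0}\operatorname{gw}(\Pi_m^\perp T_\delta)/\sqrt\delta$ satisfy $\omega_0<\infty$ and $\omega_m\to0$.

Each optimal profile is a supergradient of $V$ at $\rho$. So (S1) determines $\Pi_m\varphi^*$ for every $m$, and $\varphi^*$ is unique. By compactness, $D_\rho$ is then bounded away from zero outside each uniform neighborhood of $\varphi^*$. It follows that the uniform diameter of $T_\delta$, and hence $J(T_\delta)$, tends to zero with $\delta$.

**Theorem 4.2 (Limit Law at a Stable Density).** *Let $\rho$ be stable. There are a positive semidefinite trace class operator $H$ on $\mathcal H$ and a centered map $\chi\in L^2(P;\mathcal H)$ such that $\zeta_N=N^{-1/2}\sum_{i\le N}\chi(w_i)$ satisfies*
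$$\sqrt N(\varphi_N-\varphi^*)=-H^{1/2}\zeta_N+o_P(1)\ \text{ in }L^2(\mu),\qquad N\Gamma_N=\tfrac12\|\zeta_N\|^2+o_P(1).\tag{8}$$
*Consequently $\sqrt N(\varphi_N-\varphi^*)$ converges in law to a centered Gaussian element of $L^2(\mu)$, and $N\Gamma_N$ converges in law to $\frac12\sum_j\nu_jg_j^2$ for some summable $\nu_j\ge0$.*

**Proof:** Let $K_N=\sqrt N(K-\varphi^*)$ and $q_N(\Delta)=\sqrt N\langle\rho,\Delta\rangle$. Then $q_N\ge0$ on $K_N$. The point $\Delta_N=\sqrt N(\varphi_N-\varphi^*)$ minimizes $q_N+\mathbb G_N$ over $K_N$, and $q_N(\Delta_N)=N\Gamma_N$. Define
$$v_N(z)=\min_{\Delta\in K_N}[q_N(\Delta)+\langle z,\Delta\rangle]=N\big[V(\rho+z/\sqrt N)-V(\rho)\big]-\sqrt N\langle z,\varphi^*\rangle.$$
Then $v_N\le0$. By (S1) there is a nonnegative quadratic form $\mathcal Q$ on $\bigcup_m\mathcal H_m$ such that
$$v_N\to-\tfrac12\mathcal Q\quad\text{uniformly on bounded subsets of each }\mathcal H_m.\tag{9}$$

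*Step 1: the operator $H$.* Let $h_N(z)=\sup\{-\langle z,\Delta\rangle:\Delta\in\sqrt N\,T_{1/N}\}$. If $\Delta\in K_N$, then $\Delta/\max\{1,q_N(\Delta)\}$ lies in $\sqrt N\,T_{1/N}$. Hence $h_N(z)\le1$ implies $v_N(z)\ge-1$. By (9) and homogeneity,
$$\liminf_Nh_N(z)\ge\sqrt{\mathcal Q(z)/2}.$$
Let $Z$ be standard Gaussian in $\mathcal H_m$. Fatou's Lemma and 2.3 give $\mathbb E\sqrt{\mathcal Q(Z)}\le\sqrt2\,\omega_0$. Diagonalizing $\mathcal Q$ and using the concavity of the square root gives
$$\mathbb E\sqrt{\mathcal Q(Z)}\ge\big((2/\pi)\operatorname{tr}\mathcal Q|_{\mathcal H_m}\big)^{1/2}.$$
So these traces are at most $\pi\omega_0^2$. Therefore $\mathcal Q(z)=\langle Hz,z\rangle$ for a positive semidefinite trace class operator $H$.

Define
$$\chi(w)=\sum_j(e_j(w)-Pe_j)H^{1/2}e_j,\qquad z=z_{N,m}=\sum_{j\le m}(\mathbb G_Ne_j)\,e_j.$$
The covariance matrix of the $e_j$ under $P$ is at most $bI$. Hence the first series converges in $L^2(P;\mathcal H)$, and
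$$\mathbb E\langle Hz,z\rangle\le b\operatorname{tr}H,\qquad\mathbb E\|\zeta_N-H^{1/2}z\|^2\le b\sum_{j>m}\langle He_j,e_j\rangle.\tag{10}$$
Note also that $\mathbb G_N(\Pi_m\Delta)=\langle z,\Delta\rangle$.

*Step 2: removal of the high coordinates.* Call an array of random variables or vectors $\xi_{N,m}$ *negligible* if
$$\lim_m\limsup_N\Pr\{\|\xi_{N,m}\|>\epsilon\}=0\quad\text{for every }\epsilon>0.$$
We claim that the following three arrays are negligible:
$$\Pi_m^\perp\Delta_N,\qquad \mathbb G_N(\Pi_m^\perp\Delta_N),\qquad\alpha=q_N(\Delta_N)+\langle z,\Delta_N\rangle-v_N(z).$$

Fix $L\ge1$, and let $\Omega$ be the event that $q_N(\Delta_N)\le L$ and $-v_N(2z)\le L$. By (7), (S2), (9) and (10), we have $\limsup_N\Pr(\Omega^c)\le C/\sqrt L$, with $C$ independent of $m$.

Let $\Delta'$ attain $v_N(z)$. Using $\Delta'$ as a trial point for $v_N(2z)$ gives
$$q_N(\Delta')\le2v_N(z)-v_N(2z)\le-v_N(2z).$$
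Thus on $\Omega$ both $\Delta_N$ and $\Delta'$ lie in $\sqrt N\,T_{L/N}$. Put
$$\varepsilon_{N,m}=\sup\{|\mathbb G_N(\Pi_m^\perp\Delta)|:\Delta\in\sqrt N\,T_{L/N}\}.$$
By 2.5,
$$\mathbb E\,\varepsilon_{N,m}\le C\sqrt N\operatorname{gw}(\Pi_m^\perp T_{L/N})+CJ(\Pi_m^\perp T_{L/N}).$$
For fixed $m$ the last term tends to zero, so $\limsup_N\mathbb E\,\varepsilon_{N,m}\le C\sqrt L\,\omega_m$.

On $\Omega$, comparison of $\Delta_N$ with $\Delta'$ gives $0\le\alpha\le2\varepsilon_{N,m}$. On the same event,
$$|\mathbb G_N(\Pi_m^\perp\Delta_N)|\le\varepsilon_{N,m},\qquad\|\Pi_m^\perp\Delta_N\|\le\sqrt{2\pi N}\operatorname{gw}(\Pi_m^\perp T_{L/N}).$$
Letting $N$, then $m$, then $L$ tend to infinity proves the claim.

*Step 3: the expansion.* For $h\in\mathcal H_m$, the definition of $v_N$ gives
$$\langle h,\Delta_N\rangle\ge v_N(z+h)-v_N(z)-\alpha.$$
Fix $m$, and let $h$ be random and bounded in probability. By (9),
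$$-\langle h,\Delta_N+Hz\rangle\le\tfrac12\langle Hh,h\rangle+\alpha+o_P(1).$$
Let $\tau>0$. First take $h$ of length $\tau$ opposite to $\Pi_m(\Delta_N+Hz)$, and then take $h=\pm\tau z$. We obtain
$$\|\Pi_m(\Delta_N+Hz)\|\le\frac\tau2\|H\|+\frac{\alpha+o_P(1)}\tau,$$
$$|\langle z,\Delta_N+Hz\rangle|\le\frac\tau2\langle Hz,z\rangle+\frac{\alpha+o_P(1)}\tau.$$
Since $\tau$ is arbitrary, both left sides are negligible by (10) and Step 2. The array $\Pi_m^\perp Hz$ is negligible too, since $\|\Pi_m^\perp H^{1/2}\|\to0$. Hence $\Delta_N+Hz$ is negligible. By (9), so is
$$q_N(\Delta_N)-\tfrac12\langle Hz,z\rangle=\big[v_N(z)+\tfrac12\langle Hz,z\rangle\big]+\alpha-\langle z,\Delta_N+Hz\rangle.$$

By (10) we may replace $H^{1/2}z$ with $\zeta_N$ in these two arrays. The resulting arrays do not depend on $m$, so they tend to zero in probability. This is (8). The central limit theorem in Hilbert space gives the last assertion, with $\nu_j$ the eigenvalues of the covariance of $\chi$. ■

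## Section 5. Almost Every Density

**Lemma 5.1.** *Let $\eta$ be a random element of $Y$ which has the form (2) in $L^2(\mu)$. The set of $\rho\in Y$ at which (S1) fails for this basis is Borel. For every $\rho_0\in Y$, the probability that $\rho_0+\eta$ belongs to it is zero.*

**Proof:** Fix $m$. Concave functions on $\mathcal H_m$ that converge to finite limits on a dense set converge locally uniformly. Thus the expansion in (S1) exists if and only if the directional derivative $V'(\rho;\cdot)$ is linear on $\mathcal H_m$ and the quotients
$$\tau^{-2}\big[V(\rho+\tau h)-V(\rho)-\tau V'(\rho;h)\big]$$
converge, as $\tau\downarrow0$, to a quadratic form at every $h$ with rational coordinates. By continuity, $\tau$ may be restricted to the rationals. These are countably many conditions on Borel functions of $\rho$.

Conditionally on $(g_j)_{j>m}$, the projection $\Pi_m\eta$ has a Lebesgue density on $\mathcal H_m$. The second assertion now follows from 2.1 and the Fubini Theorem. ■

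We next construct a perturbation $\eta$ from the integrand itself. Partition $Q$ into $2^{kn}$ dyadic cubes, assigning boundary faces so that the partitions are nested. On each cube use tensor Lagrange interpolation of degree $\ell$ in each variable, at a rescaled copy of a fixed interior grid. Call the resulting operator $I_k$, and put $I_{-1}=0$.

By (i) and Taylor's formula, $|f-I_kf|\le C2^{-ks}$. The difference $I_kf-I_{k-1}f$ is a tensor polynomial on each cube of level $k$. Expanding it in the Lagrange basis $y_{ki}$ gives
$$f(x,\cdot)=\sum_{k\ge0}\ \sum_{i\le C2^{kn}}y_{ki}(x)\,a_{ki},\qquad\sum_i|y_{ki}(x)|\le C,\qquad\|a_{ki}\|_\infty\le C2^{-ks}.\tag{11}$$
Each $a_{ki}$ is a linear combination of boundedly many functions $f(x',\cdot)$, with bounded coefficients. For positive weights $\theta_k$, consider
$$\eta=\sum_k\theta_k\sum_ig_{ki}a_{ki}.\tag{12}$$

**Lemma 5.2.** *The series (12) converges almost surely in $Y$ in each of these cases:*

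*(A) $Y=C(W)$, (ii) holds, and $\theta_k=(k+1)^{-2}2^{k(s-n/2)}$;*

*(B) $x\mapsto f(x,\cdot)$ is a $C^{n+1}$ map from $Q$ into $Y$, $s=n+1$, and $\theta_k=2^{k/2}$.*

*In both cases $\eta$ has the form (2) for an admissible basis, and*
$$\kappa_0(t)\le C\sum_k\sqrt{k+1}\,\min\{\theta_k^{-1},\ 2^{-ks}t^{-1/2}\}\qquad(t>0).\tag{13}$$
*If $\sum_k\sqrt{k+1}/\theta_k<\infty$, then $\kappa_0(0)<\infty$ and $\kappa_m(0)\to0$.*

**Proof:** In case (A), put $\sigma=2^{k(n/2-s)}$. The Gaussian process $\sum_ig_{ki}a_{ki}(w)$ on $W$ has standard deviation at most $C\sigma$. By (ii), its increments have standard deviation at most $C\sigma2^{ks}|w-w'|^\gamma$. Its covering numbers at radius $\sigma u$ are therefore at most $\max\{1,(C2^{ks}/u)^{d/\gamma}\}$. Dudley's bound gives
$$\mathbb E\Big\|\sum_ig_{ki}a_{ki}\Big\|_\infty\le C\sigma\sqrt{k+1}.$$
So the $k$th term of (12) has expected norm at most $C(k+1)^{-3/2}$.

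In case (B), Taylor's formula in $Y$ gives $\|a_{ki}\|_Y\le C2^{-k(n+1)}$. The $k$th term then has expected norm at most $C2^{-k/2}$. This proves convergence in both cases.

Let $\mathcal H$ be the closed span of the $a_{ki}$ in $L^2(\mu)$. It contains $K$. The covariance operator of $\eta$ is
$$\Lambda=\sum_{k,i}\theta_k^2\,a_{ki}\otimes a_{ki},$$
which is trace class and injective on $\mathcal H$. Let $(e_j)$ be an orthonormal eigenbasis of $\mathcal H$ with nonincreasing eigenvalues $\lambda_j>0$. Since $\lambda_je_j=\mathbb E[\langle\eta,e_j\rangle\eta]$, each $e_j$ belongs to $Y$. So the basis is admissible and (2) holds.

For $a=a_{ki}$ we have $\theta_k^2\langle a,v\rangle^2\le\langle\Lambda v,v\rangle$ for all $v$. Taking $v=\sum_{j\le l}\langle a,e_j\rangle e_j/\lambda_j$ and letting $l$ increase gives
$$\sum_j\langle a_{ki},e_j\rangle^2/\lambda_j\le\theta_k^{-2}.\tag{14}$$
By (11) and the first estimate in 2.2, for $t\ge0$,
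$$\kappa_m(t)\le C\sum_k\sqrt{k+1}\,\max_i\Big(\sum_{j>m}\frac{\langle a_{ki},e_j\rangle^2}{\lambda_j+t}\Big)^{1/2}.$$
Together with (11) and (14), this gives (13). For $t=0$, each maximum is at most $1/\theta_k$ and tends to zero as $m\to\infty$. Dominated convergence gives the last assertion. ■

**Theorem 5.3 (Limit Law Almost Everywhere).** *Suppose that one of the following holds:*

*(a) $Y=C(W)$, (i) holds with $s>n/2$, and (ii) holds;*

*(b) $x\mapsto f(x,\cdot)$ is a $C^{n+1}$ map from $Q$ into $Y$;*

*(c) $Y$ is dense in $L^2(\mu)$, (i) holds with $s=1$, each $f(\cdot,w)$ is convex, and $X$ is a convex subset of the interior of $Q$.*

*Then almost every density in $Y$ is stable. In particular, for almost every density the optimal profile is unique, $\Gamma_N=O_P(1/N)$, and the limit laws of Theorem 4.2 hold.*

**Proof:** In cases (a) and (b), take $\eta$ from Lemma 5.2. The series $\sum_k\sqrt{k+1}/\theta_k$ converges. The functions
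$$M_m(\rho)=\sup_{t>0}R_m(\rho,t)/t$$
are Borel on $Y$ and nonincreasing in $m$. By (4), for every $\rho_0$, almost surely $M_0(\rho_0+\eta)<\infty$ and $M_m(\rho_0+\eta)\to0$. Optimizing over $t$ in (1) gives
$$\operatorname{gw}(\Pi_m^\perp T_\delta)\le2\sqrt{\delta M_m(\rho)}.$$
So these two Borel conditions imply (S2). Lemma 5.1 gives (S1) with the same $\eta$.

In case (c), choose an orthonormal basis of $L^2(\mu)$ from $Y$. Let $\lambda_j$ decrease so quickly that (2) converges in $Y$. By Lemma 5.1, it is enough to show that every density satisfying (S1) also satisfies (S2). Fix such a density, with integral one, and an optimal decision $x^*$.

Convex functions are semiregular, so $\partial F(x^*)$ equals the integral of the subdifferentials of the integrand ([3, Theorem 5.2]; also [8, Theorem 2.7.2]). Optimality therefore gives a bounded measurable $\xi$, with $\xi(w)\in\partial_xf(x^*,w)$ almost everywhere, such that $(P\xi)\cdot(x-x^*)\ge0$ on $X$. Write
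$$f(x,\cdot)-\varphi^*=\xi\cdot(x-x^*)+B_x.$$
The first term belongs to the span $\mathcal L$ of the $n$ components of $\xi$. The second satisfies $B_x\ge0$ almost everywhere and $PB_x\le F(x)-F(x^*)$.

Thus each $\psi=\tau(f(x,\cdot)-\varphi^*)$ in $T_\delta$ has the form
$$\psi=l+B,\qquad l\in\mathcal L,\qquad B=\tau B_x,\qquad\|B\|_{L^1(\mu)}\le\delta/\min\rho.$$
Let $\mathcal B_\delta$ be the set of all $B$ that arise in this way.

Choose $m_0$ so that $\Pi_{m_0}$ is injective on $\mathcal L$. For small $h\in\mathcal H_{m_0}$ and all $\varphi\in K$, (S1) gives
$$\langle h,\varphi^*\rangle-C\|h\|^2\le V(\rho+h)-V(\rho)\le D_\rho(\varphi)+\langle h,\varphi\rangle.$$
Take $h=-c\,\Pi_{m_0}(\varphi-\varphi^*)$ with a small fixed $c>0$. It follows that $\|\Pi_{m_0}(\varphi-\varphi^*)\|^2\le CD_\rho(\varphi)$, and so $\|\Pi_{m_0}\psi\|\le C\sqrt\delta$ on $T_\delta$. Since the $e_j$ are bounded, $\|\Pi_{m_0}B\|\le C\delta$. All norms on $\mathcal L$ are equivalent, so for $\delta\le1$ we obtain
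$$\|l\|_{L^\infty(\mu)}\le C\sqrt\delta.$$

The uniform diameter of $T_\delta$ tends to zero. Hence so does the diameter $d_\delta$ of $\mathcal B_\delta$ in $L^\infty(\mu)$. The map $(\tau,x)\mapsto\tau B_x$ is Lipschitzian into $L^\infty(\mu)$. Also, for $B,B'\in\mathcal B_\delta$,
$$\|B-B'\|^2\le\|B-B'\|_{L^1}\|B-B'\|_{L^\infty}\le C\delta\,\|B-B'\|_{L^\infty}.$$
Dudley's bound now gives
$$\operatorname{gw}(\mathcal B_\delta)\le C\sqrt\delta\int_0^{\sqrt{d_\delta}}\sqrt{\log(C/u)}\,du=o(\sqrt\delta).$$
Since $\dim\mathcal L\le n$, we conclude that $\omega_m\le C\,\|\Pi_m^\perp|_{\mathcal L}\|$, with $C$ independent of $m$. This is finite and tends to zero, which proves (S2). ■

**Theorem 5.4 (Rate Almost Everywhere).** *Suppose that (i) holds with $s\le n/2$ and that (ii) holds. For almost every density in $C(W)$, the optimal profile is unique and*
$$\Gamma_N=O_P\big(N^{-1/2-s/n}\log^5N\big),\qquad\|\varphi_N-\varphi^*\|=O_P\big(N^{-s/n}\log^5N\big).$$

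**Proof:** Put $\beta=1/2+s/n$ and take $\eta$ from case (A) of Lemma 5.2. In (13), use the first entry of the minimum when $2^{kn}\le1/t$, and the second otherwise. This gives
$$\kappa_0(t)\le Ct^{\beta-1}\log^{7/2}(1/t)\qquad(0<t\le1/2).$$
Consider the Borel function
$$\Phi(\rho)=\sum_{i\ge1}2^{i\beta}i^{-5}R_0(\rho,2^{-i}).$$
By (3), $\mathbb E\,\Phi(\rho_0+\eta)\le C\sum_ii^{-3/2}<\infty$ for every $\rho_0$. So $\{\Phi=\infty\}$ is Haar null. Where $\Phi$ is finite, monotonicity in $t$ gives $R_0(\rho,t)=O(t^\beta\log^5(1/t))$. Proposition 4.1 completes the proof. ■

## Section 6. Optimality of the Exponent

An *estimator* is a sequence of measurable maps $\hat x_N:W^N\to X$. It may be designed with full knowledge of $f$, $X$ and $\mu$.

**Theorem 6.1 (Lower Bound).** *Let $0<s\le n/2$, $X=Q=[0,1]^n$ and $W=[0,1]$, and let $\mu$ be Lebesgue measure. There is an integrand satisfying (i) and (ii) with the following property. For every estimator there is a set of densities in $C(W)$, which is not Haar null, such that for each of them (SP) has a unique solution $x^*$ and, for every $\epsilon>0$,*
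$$\limsup_{N\to\infty}\ \Pr\Big\{F(\hat x_N)-F(x^*)\ge N^{-1/2-s/n-\epsilon},\ \ \|f(\hat x_N,\cdot)-f(x^*,\cdot)\|\ge N^{-s/n-\epsilon}\Big\}=1.\tag{15}$$

**Proof:** We arrange the decisions in a tree. Any given random perturbation is weak along most branches, and we hide the solution on one of those branches.

*Step 1: the integrand.* The cube $X$ has level zero. Divide each cube of level $k-1$ into $(k+1)^n$ equal cubes. The concentric cubes of half their side are its children, and they have level $k$. There are $p_k=((k+1)!)^n$ cubes of level $k$, each of side $r_k=2^{-k}/(k+1)!$.

For each cube $I$ of positive level, let $b_I$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $I$ and supported in the interior of the double of $I$. The supports at a given level are disjoint, and the support of $b_I$ lies in the parent of $I$.

Number these cubes level by level, and assign to the $j$th cube $I$ the function $c_I(w)=\sqrt2\cos(2\pi jw)$. These functions are orthonormal and orthogonal to the constants. At level $k$ we have $j\le2p_k$. Put $\alpha_k=2^{-k}r_k^s$ and
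$$f(x,w)=-\sum_{k\ge1}\alpha_k\sum_{I\text{ of level }k}b_I(x)\,c_I(w).$$
The $k$th term satisfies (i) with constant $C2^{-k}$. It satisfies (ii) with $\gamma=s/n$ and constant $C\alpha_kp_k^{s/n}\le C2^{-k}$. Hence $f$ satisfies both conditions.

*Step 2: a random density.* Fix an estimator. Suppose that the densities with a unique solution satisfying (15) lie in a Borel Haar null set $S$. Condition the random element in the definition on a ball of positive probability. We obtain a random $h$ and a number $M\ge1$ such that
$$\|h\|_\infty\le M,\qquad\Pr\{\rho_0+h\in S\}=0\quad\text{for every }\rho_0.$$

Independently of $h$, choose a chain $X=I_0\supset I_1\supset\cdots$ by selecting each child uniformly at random. Put
$$u_k=2Mk\,p_{k-1}^{-1/2},\qquad c_0=1+M+4\sqrt2\sum_{k\ge1}u_k,\qquad\rho=c_0+4\sum_{k\ge1}u_kc_{I_k}+h.$$
Then $1\le\rho\le2c_0$. By the Fubini Theorem,
$$\Pr\{\rho\in S\}=0.\tag{16}$$

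Let $\mathcal E_k$ be the sum of $\langle h,c_I\rangle^2$ over all proper descendants $I$ of $I_{k-1}$. Since $I_{k-1}$ is uniform among $p_{k-1}$ cubes, Bessel's inequality gives $\mathbb E\,\mathcal E_k\le M^2/p_{k-1}$. Hence $\Pr\{\mathcal E_k>u_k^2\}\le1/(4k^2)$. The event
$$A=\{\mathcal E_k\le u_k^2\text{ for all }k\}$$
therefore has probability greater than $1/2$. On $A$ we have $\langle\rho,c_{I_k}\rangle\ge3u_k$, while $|\langle\rho,c_I\rangle|\le u_k$ for each descendant $I$ of $I_{k-1}$ outside the chain.

*Step 3: the cost of missing the chain.* Work on $A$, and let $x^*$ be the point common to all the $I_k$. Suppose that $b_{I_k}(x)=0$, and let $l\le k$ be the first level with $b_{I_l}(x)=0$. We compare $-\langle\rho,f(x,\cdot)\rangle$ with its value at $x^*$, level by level.

At levels below $l$, the contribution of $x$ is at most that of $x^*$. Any cube $I$ of level at least $l$ with $b_I(x)>0$ is a descendant of $I_{l-1}$ outside the chain. So these levels contribute at most $u_l\sum_{i\ge l}\alpha_i\le2\alpha_lu_l$ at $x$, and at least $3\alpha_lu_l$ at $x^*$.

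The sequence $\alpha_ku_k$ decreases, since $\alpha_{k+1}\le\alpha_k/2$ and $u_{k+1}\le\sqrt2\,u_k$. Therefore $b_{I_k}(x)=0$ implies
$$F(x)-F(x^*)\ge\frac{\alpha_ku_k}{2c_0},\qquad\|f(x,\cdot)-f(x^*,\cdot)\|\ge\alpha_k.\tag{17}$$
The second inequality comes from the coefficient of $c_{I_k}$. Every $x\ne x^*$ has $b_{I_k}(x)=0$ for some $k$, so $x^*$ is the unique solution.

*Step 4: the chain cannot be found.* Put $N_k=\lceil p_{k-1}/k^3\rceil$. Then $N_k\to\infty$ and $N_ku_k^2\to0$. Since $\log p_k\sim nk\log k$,
$$u_k=N_k^{-1/2+o(1)},\qquad\alpha_k=N_k^{-s/n+o(1)}.\tag{18}$$

Let $\rho^{(k)}$ be obtained from $\rho$ by deleting the terms $4u_lc_{I_l}$ with $l\ge k$. It also lies between $1$ and $2c_0$, and $\|\rho-\rho^{(k)}\|_\infty\le Cu_k$. The relative entropy of the two probability laws is thus at most $Cu_k^2$. By Pinsker's inequality, their $N_k$-fold products are at total variation distance at most $C\sqrt{N_k}\,u_k$, which tends to zero.

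Given $h,I_1,\dots,I_{k-1}$, a sample drawn under $\rho^{(k)}$ is independent of $I_k$. At most one child $I$ of $I_{k-1}$ has $b_I(\hat x_{N_k})>0$. Let $\pi_k$ be the probability, given $h$ and the whole chain, that a sample drawn under $\rho$ gives $b_{I_k}(\hat x_{N_k})>0$. It follows that
$$\mathbb E\,\pi_k\le(k+1)^{-n}+C\sqrt{N_k}\,u_k\to0.$$

Along a subsequence, $\pi_k\to0$ almost surely. By (17) and (18), the density $\rho$ then satisfies (15) almost surely on $A$. So $\Pr\{\rho\in S\}>1/2$, contrary to (16). ■

**Remark 6.2.** If $s<n/2$, then (15) shows that neither $N\Gamma_N$ nor $\sqrt N(\varphi_N-\varphi^*)$ is bounded in probability. The threshold $n/2$ in Theorem 5.3(a) therefore cannot be lowered. At $s=n/2$, Theorem 5.4 gives the rate $1/N$ up to a logarithmic factor. We do not know whether the limit law holds in this boundary case, and we do not claim that the power of the logarithm is optimal.

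## Section 7. Applications in Stochastic Programming

Consider first a two-stage linear program with fixed recourse,
$$f(x,w)=c\cdot x+\min\{q\cdot y:\ Ay=h(w)-T(w)x,\ y\ge0\}.$$
Suppose that the second-stage value is finite for every right-hand side, that $h$ and $T$ are continuous on $W$, and that $X$ is compact and convex. Then $f$ is continuous, and it is convex and uniformly Lipschitzian in $x$. Theorem 5.3(c) gives the rate $1/N$ and the limit laws for almost every density, in any dimension and with any degeneracy in either stage.

Next let
$$f(x,w)=\min_{y\in Z}g(x,y,w),$$
where $Z$ is a fixed compact set, which may impose integrality. Suppose that $g$ is continuous, and Lipschitzian in $(x,w)$ uniformly in $y$. Then (i) holds with $s=1$, and (ii) holds. For any compact $X$ and almost every continuous density,
$$\Gamma_N=O_P(1/N)\quad\text{if }n=1,\qquad\Gamma_N=O_P\big(N^{-1/2-1/n}\log^5N\big)\quad\text{if }n\ge2.$$
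The exponent does not depend on the number of random variables or of recourse variables. By Theorem 6.1, for $n\ge2$ it cannot be improved under (i) with $s=1$ and (ii) alone.

Finally, let $W$ be a cube and let $f$ be infinitely differentiable on $Q\times W$. An example is the squared error of a neural network with smooth activations and weights in a compact set. Theorem 5.3(b) applies with $Y=C^r(W)$ for every $r$, so the result does not rely on the roughness of a typical continuous function. However singular the parametrization, for almost every density of class $C^r$ the fitted cost profile is asymptotically normal, and $N$ times the excess risk has a weighted chi-square limit, possibly zero.

## REFERENCES

[1] J. Abernethy, C. Lee, A. Sinha and A. Tewari, "Online linear optimization via smoothing", *Proceedings of the 27th Conference on Learning Theory* (2014) 807-823.

[2] P.L. Bartlett and S. Mendelson, "Empirical minimization", *Probability Theory and Related Fields* 135 (2006) 311-334.

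[3] J.R. Birge and L. Qi, "The Michel-Penot subdifferential and stochastic programming", Technical Report 89-23, Department of Industrial and Operations Engineering, University of Michigan, 1989.

[4] J. Bolte, A. Daniilidis and A.S. Lewis, "Generic optimality conditions for semialgebraic convex programs", *Mathematics of Operations Research* 36 (2011) 55-70.

[5] V.-E. Brunel, "Asymptotics of constrained M-estimation under convexity", arXiv:2511.04612, 2025.

[6] S. Chatterjee, **Superconcentration and Related Topics**, Springer, Cham, 2014.

[7] J.P.R. Christensen, **Topology and Borel Structure**, North-Holland, Amsterdam, 1974.

[8] F.H. Clarke, **Optimization and Nonsmooth Analysis**, Wiley, New York, 1983.

[9] D. Davis, D. Drusvyatskiy and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation", *Annals of Statistics* 52 (2024) 1485-1508.

[10] B.R. Hunt, T. Sauer and J.A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces", *Bulletin of the American Mathematical Society* 27 (1992) 217-238.

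[11] A.J. King and R.T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming", *Mathematics of Operations Research* 18 (1993) 148-162.

[12] U. Krengel, **Ergodic Theorems**, de Gruyter, Berlin, 1985.

[13] M. Ledoux and M. Talagrand, **Probability in Banach Spaces**, Springer-Verlag, Berlin, 1991.

[14] E. Mammen and A.B. Tsybakov, "Smooth discrimination analysis", *Annals of Statistics* 27 (1999) 1808-1829.

[15] J. Matoušek and E. Matoušková, "A highly non-smooth norm on Hilbert space", *Israel Journal of Mathematics* 112 (1999) 1-27.

[16] R.T. Rockafellar and R.J-B. Wets, **Variational Analysis**, Springer-Verlag, Berlin, 1998.

[17] A. Shapiro, "Asymptotic properties of statistical estimators in stochastic programming", *Annals of Statistics* 17 (1989) 841-858.

[18] M. Talagrand, **The Generic Chaining**, Springer-Verlag, Berlin, 2005.

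[19] S. Watanabe, **Algebraic Geometry and Statistical Learning Theory**, Cambridge University Press, Cambridge, 2009.
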